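# A polynomial rate for spin distributions in the zero-field Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Sherrington–Kirkpatrick model with Gaussian couplings, no external field and no perturbation, at any fixed inverse temperature $\beta>1$. We show that the branching diffusion formula of Auffinger and Jagannath, with a random sign attached to each replica, gives the joint law of $N^\alpha$ spins in $N^\alpha$ replicas up to an error $N^{-\alpha}$ in total variation. Here $N$ is large and $\alpha>0$ is a small absolute constant. Overlaps and quenched spin correlations are also approximated at a polynomial rate. The proof uses two recent preprints: Lopatto's description of the Parisi measure, and Aronow and Lopatto's rate in the Parisi formula.

## 1. Introduction

Fix $\beta>1$. The Sherrington–Kirkpatrick (SK) Hamiltonian on $\Sigma_N=\{\pm1\}^N$ is
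$$H(\sigma)=\frac{\beta}{\sqrt{2N}}\sum_{i,j\le N}g_{ij}\sigma_i\sigma_j,$$
where the $g_{ij}$ are independent standard Gaussians. Its covariance is $N\beta^2R(\sigma,\tau)^2/2$, where $R(\sigma,\tau)=\sigma\cdot\tau/N$. Write $G$ for the Gibbs measure, $(\sigma^\ell)$ for independent samples from $G$, and $\langle\cdot\rangle$ for the average over these samples. Set $R_{\ell\ell'}=R(\sigma^\ell,\sigma^{\ell'})$. The spin distribution is the law of the array $(\sigma_i^\ell)$ under $\mathbb E\langle\cdot\rangle$.

Panchenko [14] showed that, after a small perturbation of the Hamiltonian, limiting spin distributions are determined by the overlaps. For generic mixed $p$-spin models, Auffinger and Jagannath [5] expressed the limit through a family of branching diffusions. Their theorem concerns a fixed number of sites and replicas and has no error term. It does not cover the SK model, which is not generic.

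Genericity was recently removed from the description of the overlaps. Aronow and Lopatto [1] proved that in mixed even $p$-spin models the overlap array converges, up to signs, to that of a Ruelle cascade. They also identified the laws of one and two cavity magnetizations. Their proof works with subsequential limits and gives no rate. Panchenko's ultrametricity theorem [13], on which both [1] and [5] rely, is likewise a statement about limits. The problem of finding rates is discussed by Jagannath [10]. We are not aware of a polynomial rate in the literature at any $\beta>1$, even for the law of $|R_{12}|$.

Our aim is to prove the formula of [5] for the SK model at finite $N$, with a polynomial error, for polynomially many sites and replicas.

### 1.1. Main results

For a probability measure $\zeta$ on $[0,1]$, write $\zeta(t)=\zeta([0,t])$. Let $u$ solve
$$u_t+\tfrac{\beta^2}{2}\big(u_{xx}+\zeta(t)u_x^2\big)=0,\qquad u(1,x)=\log 2\cosh x,$$
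and set $\mathcal P(\zeta)=u(0,0)-\frac{\beta^2}{2}\int_0^1t\zeta(t)\,dt$. From now on $\zeta$ is the Parisi measure, the unique minimizer of $\mathcal P$ [4]. Let $F_N=N^{-1}\mathbb E\log\sum_\sigma e^{H(\sigma)}$. We use the following two results.

**(F1)** (Lopatto [12, Theorem 1.1].) The support of $\zeta$ is an interval $[0,q_*]$ with $0<q_*<1$. The measure $\zeta$ consists of a bounded density on $[0,q_*)$ and an atom at $q_*$.

**(F2)** (Aronow–Lopatto [2, Theorem 1.1].) $0\le \mathcal P(\zeta)-F_N\le C\beta N^{-1/2}$.

The local field process is the solution of
$$dX_t=\beta^2\zeta(t)u_x(t,X_t)\,dt+\beta\,dB_t,\qquad X_0=0. \tag{1.1}$$
Let $\mu$ be the Ruelle cascade with overlap law $\zeta$, a random measure on a Hilbert sphere of radius $\sqrt{q_*}$ (see Appendix A.2). For $h$ in its support and $t\le q_*$, let $X_t(h)$ solve (1.1), driven by jointly Gaussian Brownian motions with
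$$\operatorname{Cov}(B_s(h),B_t(h'))=s\wedge t\wedge(h,h').$$
This process is constructed in [5].

Given $\mu$, take independent copies $(X^i)_{i\ge1}$ of this process and independent samples $(h^\ell)_{\ell\ge1}$ from $\mu$. Set $R^*_{\ell\ell'}=(h^\ell,h^{\ell'})$. Given all of these, let $S_i^\ell\in\{\pm1\}$ be independent with means $\tanh X^i_{q_*}(h^\ell)$. This is the array of [5]. Since $H(-\sigma)=H(\sigma)$, we also need independent uniform signs $(\varepsilon_\ell)$.

**Theorem 1.1.** *Let $\alpha=10^{-7}$. For every $\beta>1$ and all $N\ge N_0(\beta)$, the zero-field SK model can be coupled with the objects above so that, with probability at least $1-N^{-\alpha}$,*
$$\sigma_i^\ell=\varepsilon_\ell S_i^\ell\quad\text{for all } i,\ell\le N^\alpha,$$
*and*
$$|R_{\ell\ell'}-\varepsilon_\ell\varepsilon_{\ell'}R^*_{\ell\ell'}|\le N^{-\alpha}\quad\text{for all }\ell<\ell'\le N^\alpha .$$

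In particular, the two spin arrays are within $N^{-\alpha}$ in total variation. Also, the law of $|R_{12}|$ is within $2N^{-\alpha}$ of $\zeta$ in the Wasserstein distance $W_1$.

Since the number of replicas grows, the theorem also describes the Gibbs measure at fixed disorder.

**Corollary 1.2.** *In the setting of Theorem 1.1, with probability at least $1-2N^{-\alpha}$,*
$$\Big|\Big\langle\prod_{i\in A}\sigma_i\Big\rangle-\int\prod_{i\in A}\tanh X^i_{q_*}(h)\,d\mu(h)\Big|\le N^{-\alpha/4}$$
*simultaneously for all $A\subset\{1,\dots,\lfloor N^{\alpha/4}\rfloor\}$ of even size.*

Odd correlations vanish by symmetry.

**Remark 1.3.** We have not tried to optimize $\alpha$. The proof uses in an essential way that the support of $\zeta$ has no gaps. We make no claim for general mixtures, including the generic ones of [5], or for nonzero field.

The proof has three parts.

1. We bound the free energy of three replicas whose overlaps are not ultrametric, a quantity studied with the replica method by Franz, Parisi and Virasoro [7]. Small violations are excluded by changing the amplitudes of the branching diffusion in a short time window. Large violations are reduced to small ones by moving through the support of $\zeta$ in small steps.
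2. By duality, this bound produces linear functions of the couplings whose covariance with $H$ is approximately a prescribed function of the overlap. They take the place of the missing $p$-spin terms and give the Ghirlanda–Guerra identities [8] with a polynomial error.
3. We reconstruct the overlaps one replica at a time, and then the spins one site at a time.

## 2. Free energy bounds for coupled replicas

Constants $c,C>0$ and those implicit in $O(\cdot)$ depend only on $\beta$. For matrices, $|\cdot|$ and the dot denote the Hilbert–Schmidt norm and inner product. For $n$ replicas we write $\sigma_i=(\sigma_i^1,\dots,\sigma_i^n)$, and $\{R=Q\}$ is the set of $n$-tuples with overlap matrix $Q$.

### 2.1. Preliminaries

The *cost* of a nonempty deterministic set $A\subset\Sigma_N^n$ is $I(A)=-N^{-1}\mathbb E\log G^{\otimes n}(A)$. The logarithm is $Cn\sqrt N$-Lipschitz in the couplings. So, for $0<x\le1$, Gaussian concentration gives
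$$I(A)\ge x\quad\Longrightarrow\quad \mathbb EG^{\otimes n}(A)\le2e^{-cx^2N/n^2}. \tag{2.1}$$

We will write $H=\sqrt{1-\delta}\,H'+\sqrt\delta\,H''$ with independent copies $H',H''$. Let $G'$ be the Gibbs measure of $\sqrt{1-\delta}H'$, and let $\Xi=2\max|H''|$. For a suitable constant $C_0$,
$$e^{-\sqrt\delta\,\Xi}\le G/G'\le e^{\sqrt\delta\,\Xi},\qquad \mathbb P(\Xi>C_0N)\le e^{-N},\qquad\mathbb E(\Xi-C_0N)_+\le1. \tag{2.2}$$
If $\mathsf P$ is a random probability measure on $\Sigma_N^n$ and $A$ depends only on $H'$, the entropy inequality gives
$$\mathbb E\,\mathsf P(A)\le\frac{\mathbb E\,\mathrm{KL}(\mathsf P\,\|\,G'^{\otimes n})+\log2}{-\log\mathbb EG'^{\otimes n}(A)}. \tag{2.3}$$

Next we recall Guerra's interpolation [9], in the form used by Talagrand [16, 17]. Take a finite set with positive weights $\nu$, and parameters $0=m_0\le m_1\le\dots\le m_{J+1}=1$. Let $W_0,\dots,W_J$ be independent centered Gaussian fields on this set, and let $K_j$ be the covariance of $W_0+\dots+W_j$. The weights and covariances may depend on $H'$, in which case the construction is conditional on $H'$. Put
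$$\mathsf F_J=\log\sum_x\nu(x)e^{(W_0+\dots+W_J)(x)},\qquad \mathsf F_{j-1}=\frac1{m_j}\log\mathbb E_{W_j}e^{m_j\mathsf F_j},\qquad\mathbb F=\mathbb E\mathsf F_0,$$
with $\mathsf F_{j-1}=\mathbb E_{W_j}\mathsf F_j$ if $m_j=0$.

Tilt the law of the fields by $\prod_{j\ge1}e^{m_j(\mathsf F_j-\mathsf F_{j-1})}$, and then sample $x$ from the Gibbs weights in $\mathsf F_J$. Write $\bar{\mathbb E}$ for the resulting expectation, and $\mu_j$ for the law of $x$ given $\mathcal F_j=\sigma(H',W_0,\dots,W_j)$. If the covariances depend smoothly on $\theta$, then
$$\frac{d\mathbb F}{d\theta}=\frac12\bar{\mathbb E}\Big[\int\dot K_J(x,x)\,d\mu_J-\sum_{j=0}^J(m_{j+1}-m_j)\iint\dot K_j\,d\mu_j\,d\mu_j\Big]. \tag{2.4}$$
This is Gaussian integration by parts. Indeed, $\nabla\mathsf F_j=\mu_j$, and downward induction gives
$$\bar{\mathbb E}[\nabla^2\mathsf F_j+m_j\mu_j^{\otimes2}]=\bar{\mathbb E}\Big[\operatorname{diag}\mu_J-\sum_{i\ge j}(m_{i+1}-m_i)\mu_i^{\otimes 2}\Big].$$

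Applying (2.4) to a common dilation of the fields gives $\bar{\mathbb E}\sum_jW_j(x)\le\sup K_J(x,x)$. By Jensen's inequality, $\bar{\mathbb E}\mathsf F_J\ge\mathbb F\ge\mathbb E\log\sum\nu$. Hence, if $\bar\nu$ is the normalization of $\nu$,
$$\bar{\mathbb E}\,\mathrm{KL}(\mu_J\,\|\,\bar\nu)\le\sup K_J(x,x). \tag{2.5}$$

Now let the finite set be $\{R=Q\}\subset\Sigma_N^n$. Let $0=\pi_0\preceq\dots\preceq\pi_J$ be symmetric $n\times n$ matrices. Set $Y_j(\sigma)=\beta\sum_iz_{ij}\cdot\sigma_i$, where the $z_{ij}\sim N(0,\pi_j-\pi_{j-1})$ are independent. Take
$$W_0=\sqrt{\delta\theta}\,\sum_\ell H''(\sigma^\ell),\qquad W_j=\sqrt{\delta(1-\theta)}\,Y_j\quad(j\ge1).$$
Completing the square in (2.4) gives
$$\frac1{\delta N}\frac{d\mathbb F}{d\theta}=-\Theta+\frac{\beta^2}4|Q-\pi_J|^2-\frac{\beta^2}4\sum_j(m_{j+1}-m_j)\Delta_j, \tag{2.6}$$
where
$$\Theta=\frac{\beta^2}4\sum_{j\ge1}m_j(|\pi_j|^2-|\pi_{j-1}|^2),\qquad\Delta_j=\bar{\mathbb E}\iint\big|(R(\sigma^\ell,\tau^{\ell'}))_{\ell,\ell'}-\pi_j\big|^2d\mu_j(\sigma)\,d\mu_j(\tau).$$

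For $f:\{\pm1\}^n\to\mathbb R$, let $\Phi(f)$ be the value of the recursion for one site, with weights $e^{f(s)}$ and fields $\beta z_{1j}\cdot s$. Suppose that
$$\nu\le\exp\Big(\sqrt{1-\delta}\sum_\ell H'(\sigma^\ell)+\sum_if(\sigma_i)\Big).$$
Replace $\nu$ by this upper bound, interpolate $H'$ in the same way, and then drop the constraint $R=Q$. This gives
$$\frac{\mathbb F(0)}N\le\Phi(f)-(1-\delta)\Theta+\frac{\beta^2}4|Q-\pi_J|^2. \tag{2.7}$$
For $\delta=0$ this is the Guerra–Talagrand bound.

### 2.2. A bound in terms of branching diffusions

A *tree* is a piecewise constant family of partitions of $\{1,\dots,n\}$ that becomes finer as $t\in[0,1]$ increases. We equip it with piecewise constant *amplitudes* $w(t)\in\mathbb R^n$. For a block $b$, let $w_b$ be $w$ with the coordinates outside $b$ set to zero. Below, $\sum_b$ runs over the blocks at the current time. Put
$$\pi(t)=\int_0^t\sum_bw_bw_b^{\mathsf T}\,ds.$$
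Give each block an independent Brownian motion $B^b$. Starting from zero, let
$$dX^\ell=w_\ell\Big(\beta^2\frac{\zeta(t)}{|b|}\,w_b\cdot M\,dt+\beta\,dB^b\Big)\quad(\ell\in b),\qquad M^\ell=u_x(t,X^\ell). \tag{2.8}$$
Given $X$, let $S^1,\dots,S^n$ be independent signs with means $\tanh X_1^\ell$. Finally, set
$$V=\frac{\beta^2}2\int_0^1\Big\{\sum_\ell\big[(w_\ell^2-1)u_{xx}(t,X^\ell)-\zeta(t)((M^\ell)^2-t)\big]+\sum_b\frac{\zeta(t)}{|b|}\big[(w_b\cdot M)^2-w_b\cdot\pi w_b\big]\Big\}dt.$$
If all amplitudes equal one, then $V=0$ and $X$ is the diffusion (1.1) branching along the tree.

**Proposition 2.1.** *Let $A\subset\{R=Q\}$ be nonempty, and suppose that $\sum_if(\sigma_i)\ge0$ on $A$. For every tree and all amplitudes,*
$$I(A)\ge-\log\mathbb Ee^{V+f(S)}-\frac{\beta^2}4|Q-\pi(1)|^2-CnN^{-1/2}.$$

*Proof.* Let $\zeta'$ be finitely supported, and define $u,X,V,S$ with $\zeta'$ in place of $\zeta$. Cut $[0,1]$ into intervals on which $\zeta'(t)$, $w$ and the partition are constant. A *segment* is such an interval together with one of its blocks $b$. Give it the parameter $m=\zeta'(t)/|b|$ and the increment $w_bw_b^{\mathsf T}$ times its length.

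List the segments by increasing $m$, breaking ties by time. This produces sequences $(m_j)$ and $(\pi_j)$ as above, with $\pi_J=\pi(1)$. Since $\zeta'(t)$ increases and the blocks shrink, the segments containing a given replica are listed in chronological order. So when a segment is reached, the $b\times b$ entries of $\pi_j$ are those of $\pi(t)$. It follows that
$$\Theta=\frac{\beta^2}2\int_0^1\sum_bm\,w_b\cdot\pi w_b\,dt.$$
We claim that
$$\Phi(f)-\Theta\le n\mathcal P(\zeta')+\log\mathbb Ee^{V+f(S)}. \tag{2.9}$$

Run through the segments in the listed order. On each of them the recursion is a Cole–Hopf transform. As in [4], Itô's formula gives
$$\Phi(f)=\mathbb E\Big[\Psi_f(Z_1)-\frac{\beta^2}2\int_0^1\sum_bm(w_b\cdot a)^2dt\Big],\qquad\Psi_f(x)=\log\sum_se^{s\cdot x+f(s)}.$$
Here $a$ is the gradient of the recursion, which is bounded and adapted in the listed order, and $Z$ solves (2.8) with $a$ in place of $M$. Apply Itô's formula to each $u(t,Z^\ell_t)$ and complete the square. With $V$ and $M$ evaluated along $Z$, we get
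$$\Phi(f)-\Theta=n\mathcal P(\zeta')+\mathbb E\big[(\Psi_f-\Psi_0)(Z_1)+V\big]-\frac{\beta^2}2\mathbb E\int_0^1\sum_bm\big(w_b\cdot(a-M)\big)^2dt.$$
Since $m^2\le m$, Girsanov's theorem shows that the subtracted term is at least the relative entropy of $Z$ with respect to $X$. Also, $e^{(\Psi_f-\Psi_0)(X_1)}=\mathbb E[e^{f(S)}\mid X]$. The variational formula for relative entropy now gives (2.9).

Combine (2.9) with (2.7) for $\delta=0$. Let $\zeta'\to\zeta$, using the continuity recalled in Appendix A.1, and apply (F2). ∎

**Lemma 2.2.** *For every attained overlap $q\ge q_*$, we have $I(\{R_{12}=q\})\ge c(q-q_*)^4-CN^{-1/2}$.*

*Proof.* Take two replicas that separate at time $q$, with unit amplitudes and $f=\lambda(S^1S^2-q)$. Let $\Gamma(t)=\mathbb Eu_x(t,X_t)^2$. By Hoeffding's lemma, $\log\mathbb Ee^f\le\lambda(\Gamma(q)-q)+\lambda^2/2$. Choose $\lambda=q-\Gamma(q)$ and use Lemma A.1(iii). ∎

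## 3. Ultrametricity at finite particle number

In this section $0<\eta\le\eta_0(\beta)$, where $\eta_0$ is small enough that one power of $\eta$ absorbs any constant that appears.

### 3.1. Small violations

**Proposition 3.1.** *Let $Q$ be an attained overlap matrix with $(Q_{12},Q_{13},Q_{23})=(s,q+v,q-v)$, where*
$$\eta\le q\le q_*-\eta,\qquad q+\eta\le s\le q_*+\eta^{10},\qquad|v|\le\eta^{10}.$$
*Then $I(\{R=Q\})\ge\eta^5v^2-CN^{-1/2}$.*

*Proof.* Let $\rho=\eta^5$ and $\kappa=2v^2/\rho$. Since $|v|\le\rho^2$,
$$|v|\le\sqrt\kappa,\qquad\kappa^2\le C\rho v^2,\qquad\kappa^{3/2}\le C\rho|v|.$$
Take the tree in which replica 3 separates at time $q$, and replicas 1 and 2 separate at time $s$. Use the amplitudes
$$w=(1+e,\,1-e,\,1),\qquad e(t)=\frac v\rho\big(\mathbf 1_{[q-\rho,q)}(t)-\mathbf 1_{[q,q+\rho)}(t)\big).$$
Write $\bar e(t)=\int_0^te$. Then $\int e=\int e\bar e=0$ and $\int e^2=\kappa$. The entries of $\pi(1)$ are
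$$\pi_{13}=q+v,\quad\pi_{23}=q-v,\quad\pi_{12}=s-\kappa,\quad\pi_{11}=\pi_{22}=1+\kappa,\quad\pi_{33}=1.$$
Thus $|Q-\pi(1)|^2=4\kappa^2$.

*Step 1: the diffusion.* For random quantities, $O(\cdot)$ refers to any fixed $L^p$ norm of the supremum over $t\le s$. Write $X^1=\bar X+\bar D$ and $X^2=\bar X-\bar D$ on $[0,s]$. Then $X^3=\bar X$ on $[0,q]$, and $\bar D_t=\int_0^te\,d\bar X$. The drift of $\bar X$ is bounded, so $\bar D=O(\sqrt\kappa)$. This drift differs from $\beta^2\zeta u_x(t,\bar X)$ by at most $C(\bar D^2+|e\bar D|)$.

Let $X$ solve (1.1) with the Brownian motion that drives $\bar X$, and let $D_t=\int_0^te\,dX$. Since $\int|e|=2|v|$, Gronwall's inequality gives
$$\bar X-X=O(\kappa),\qquad\bar D-D=O(\kappa^{3/2}).$$

*Step 2: expansion of $V$.* For $t<s$, let $b$ be the block containing 1 and 2. With derivatives of $u$ evaluated at $(t,\bar X_t)$, Taylor's formula gives
$$\sum_{\ell\in b}(w_\ell^2-1)u_{xx}(t,X^\ell)=4e\bar Du_{xxx}+2e^2u_{xx}+\mathrm{err},$$
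$$\frac{(w_b\cdot M)^2}{|b|}-\sum_{\ell\in b}(M^\ell)^2=4e\bar Du_xu_{xx}-2\bar D^2u_{xx}^2+\mathrm{err},$$
where $|\mathrm{err}|\le C(\bar D^4+|e\bar D^3|+e^2\bar D^2)$. Moreover,
$$w_b\cdot\pi w_b=\int_0^t\big(|b|+2e(t)e(t')\big)^2dt'=|b|^2t+4|b|e\bar e+O(e^2\kappa).$$
After time $s$, each of the blocks $\{1\}$ and $\{2\}$ contributes $-\zeta\kappa$ to the integrand of $V$. The block $\{3\}$ contributes nothing. By Step 1,
$$\begin{aligned}V={}&\beta^2\int_0^s\big[e^2u_{xx}+2eD(u_{xxx}+\zeta u_xu_{xx})-\zeta D^2u_{xx}^2\big](t,X_t)\,dt\\&-2\beta^2\int\zeta e\bar e\,dt-\beta^2\kappa\int_s^1\zeta\,dt+O(\kappa^2).\end{aligned}$$
In particular, $V=O(\kappa)$.

By (A.1), the first line is the drift part of $u_{xx}(t,X_t)D_t^2$. By (F1), $\zeta(t)$ is Lipschitz on $[q-\rho,q+\rho]$, so $\int\zeta e\bar e=O(\rho v^2)$. Using Lemma A.1(i), we obtain
$$\mathbb EV=\mathbb E\big[u_{xx}(s,X_s)(D_s^2-\beta^2\kappa)\big]+O(\rho v^2). \tag{3.1}$$

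*Step 3: the mean of $V$.* Let $P_{t,t'}$ be the transition operators of $X$. Set
$$\mathcal A_t=\partial_x+\zeta(t)u_x(t,\cdot),\qquad\chi_t=P_{t,s}u_{xx}(s,\cdot).$$
The drift of $X$ has bounded spatial derivatives of all orders. So $P_{t,t'}$ preserves the class of bounded functions with bounded derivatives of all orders. On this class, $P_{t,t'}\phi-\phi$ and its derivatives are $O(t'-t)$. For such $\phi$, Itô's formula gives
$$\mathbb E[D_t\phi(X_t)]=\beta^2\int_0^te(t')\,\mathbb E\big[\mathcal A_{t'}P_{t',t}\phi(X_{t'})\big]dt'. \tag{3.2}$$
Since $\chi_t(X_t)$ is a martingale, it also gives
$$\mathbb E\big[u_{xx}(s,X_s)(D_s^2-\beta^2\kappa)\big]=2\beta^2\int e(t)\,\mathbb E[D_t\mathcal A_t\chi_t(X_t)]\,dt.$$
Apply (3.2) with $\phi=\mathcal A_t\chi_t$. Replacing both times by $q$ changes the inner expectation by $O(\rho)$. Hence, for $t\in[q-\rho,q+\rho]$,
$$\mathbb E[D_t\mathcal A_t\chi_t(X_t)]=\beta^2\bar e(t)\,\mathbb E[\mathcal A_q^2\chi_q(X_q)]+O(\rho|v|).$$
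As $\int e\bar e=0$, we conclude from (3.1) that
$$\mathbb EV=O(\rho v^2). \tag{3.3}$$

*Step 4: the response of the spins.* Once a replica is alone in its block, its magnetization $M^\ell$ is a martingale driven by its own Brownian motion. Therefore
$$\mathbb E[S^3(S^1-S^2)]=\mathbb E[M^3_q(M^1_s-M^2_s)]=2\,\mathbb E[u_x(q,X_q)u_{xx}(s,X_s)D_s]+O(\kappa^{3/2}).$$
The last expectation equals
$$\mathbb E[u_x(q,X_q)\chi_q(X_q)D_q]+\beta^2\int_q^{q+\rho}e(t)\,\mathbb E[u_x(q,X_q)\mathcal A_t\chi_t(X_t)]\,dt.$$
By (3.2), up to $O(\rho|v|)$ this is
$$\beta^2v\,\mathbb E\big[\big(\mathcal A_q(u_x\chi_q)-u_x\mathcal A_q\chi_q\big)(X_q)\big]=\beta^2v\,\mathbb E[u_{xx}(q,X_q)u_{xx}(s,X_s)]=(1-\Lambda)v,$$
where, by (A.1) and Lemma A.1(i),
$$\Lambda=\beta^4\int_q^s\zeta(t)\,\mathbb E[u_{xx}(q,X_q)u_{xx}(t,X_t)^2]\,dt.$$
The expectation here is bounded below, since $u_{xx}$ is positive and continuous. Lemma A.1(ii) then gives $\Lambda\ge c\eta^2$. We have shown that
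$$\mathbb E[S^3(S^1-S^2)]-2v=-2\Lambda v+O(\rho|v|). \tag{3.4}$$

*Step 5: conclusion.* Take $f=\lambda(S^3(S^1-S^2)-2v)$ with $|\lambda|\le1$. Then $\sum_if(\sigma_i)=0$ on $\{R=Q\}$. Both $V$ and $f$ are bounded by a constant, so (3.3) and (3.4) give
$$\log\mathbb Ee^{V+f}\le\mathbb E(V+f)+C\,\mathbb E(V+f)^2\le-2\lambda\Lambda v+C(\rho v^2+\lambda^2).$$
Choose $\lambda$ to be a small constant times $\eta^2v$. The right side is then at most $-c\eta^4v^2$, and Proposition 2.1 finishes the proof. ∎

### 3.2. From small violations to large ones

Let $\mathcal U_\eta$ be the set of triples which, after permuting the replicas and changing their signs, satisfy
$$R_{12}\ge R_{13}\ge8\eta,\qquad R_{23}\le R_{13}-8\eta. \tag{3.5}$$

**Proposition 3.2.** *If $N\ge\eta^{-1700}$, then $\mathbb EG^{\otimes3}(\mathcal U_\eta)\le\exp(-\eta^{1650}N)$.*

*Proof.* There are at most $(N+1)^3$ overlap matrices. By (2.1) and symmetry, it suffices to show that $I(\{R=Q\})>\eta^{820}$ for each attained $Q$ satisfying (3.5). Suppose this fails for some $Q$. By Lemma 2.2, $Q_{12}\le q_*+\eta^{10}$.

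Let $\mathcal B_3$ be the set of triples as in Proposition 3.1 with $|v|\ge\eta^{24}$. Let $\mathcal B_2$ be the set of pairs with overlap above $q_*+\eta^{10}$. Each is a union of at most $(N+1)^3$ sets of cost at least $\eta^{54}$. Take $\delta=\eta^{280}$. By (2.1) and (2.2),
$$\mathbb EG'^{\otimes n}(\mathcal B_n)\le\exp(-\eta^{110}N),\qquad n=2,3. \tag{3.6}$$
We will construct a random chain of configurations that contradicts (3.6).

*Step 1: synchronization.* For a pair with overlap $Q_{12}$, let $T=T(\sigma^1,\sigma^2)$ be the set of $\sigma^3$ that complete it to a triple with matrix $Q$. By the symmetries of the cube, $T$ is nonempty. Give such pairs the weights
$$\nu=\omega\,e^{\sqrt{1-\delta}(H'(\sigma^1)+H'(\sigma^2))},\qquad\omega=\min\{1,e^{C_0\sqrt\delta N}G'(T)\}.$$
These weights depend only on $H'$.

Let $L=\lceil\eta^{-22}\rceil$, and let $s_0\le\dots\le s_L$ be equally spaced, with $s_0=Q_{12}\wedge q_*$ and $s_L=q_*$. Choose a finitely supported $\zeta'$ on $[0,q_*]$ with
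$$\zeta'(\{s_i\})\ge\frac{\eta^{410}}{L+1},\qquad\int_0^1|\zeta'(t)-\zeta(t)|\,dt\le2\eta^{410}.$$
By Lemma A.1(iv), $\mathcal P(\zeta')\le\mathcal P(\zeta)+C\eta^{820}$.

Use the interpolation (2.6) for $\zeta'$ and the tree that separates at $Q_{12}$, with unit amplitudes. Simultaneous singleton segments have equal parameters, and we merge them. Explicitly, let $(t_j)$ list $0$, $1$, $Q_{12}$ and the atoms of $\zeta'$. Then $\pi_j$ has diagonal entries $t_j$ and off-diagonal entries $t_j\wedge Q_{12}$. The parameter $m_j$ is $\zeta'(t_{j-1})/2$ if $t_j\le Q_{12}$, and $\zeta'(t_{j-1})$ otherwise. In particular, $m_{j+1}-m_j\ge\zeta'(\{t_j\})/2$.

By (2.7) and (2.9), $\mathbb F(0)\le N(2\mathcal P(\zeta')+\delta\Theta)$. By (2.2), $\omega\ge G(T)e^{-(\Xi-C_0N)_+}$, so
$$\mathbb F(1)\ge2NF_N-NI(\{R=Q\})-1.$$
Integrating (2.6) and using (F2), we find a $\theta$ at which $\sum_j(m_{j+1}-m_j)\Delta_j\le C\eta^{820}/\delta$. Fix this $\theta$. Then
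$$\Delta_j\le\eta^{100}\quad\text{whenever }t_j\in\{s_0,\dots,s_L\}. \tag{3.7}$$

*Step 2: entropy.* Sample $(\sigma^1,\sigma^2)$ from $\mu_J$, and then $\sigma^3$ from $G'(\cdot\mid T)$. Let $\mathsf P$ be the law of this triple given $\mathcal F_J$.

We have $G'(T)\le\omega\le e^{C_0\sqrt\delta N}G'(T)$. So the measure $\bar\nu\otimes G'(\cdot\mid T)$ has density at most $e^{C_0\sqrt\delta N}/G'^{\otimes3}(R=Q)$ with respect to $G'^{\otimes3}$. By (2.5), (2.2) and our assumption on the cost,
$$\bar{\mathbb E}\,\mathrm{KL}(\mathsf P\,\|\,G'^{\otimes3})\le C\sqrt\delta N=C\eta^{140}N. \tag{3.8}$$

*Step 3: the chain.* Let $\mathcal G_i=\mathcal F_j$, where $t_j=s_i$, and put $\bar\sigma_i^\ell=\bar{\mathbb E}[\sigma^\ell\mid\mathcal G_i]$ for $\ell=1,2$. For the rest of this proof, the subscript $i$ denotes a level. Sample $(\tau_i^1,\tau_i^2)$ from the law of $(\sigma^1,\sigma^2)$ given $\mathcal G_i$. Given $\mathcal F_J$, take these pairs independent of each other and of $(\sigma^1,\sigma^2,\sigma^3)$.

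Given $\mathcal G_i$, the pairs $\tau_i$ and $\tau_{i+1}$ are independent with the same law. Write $\|z\|^2=R(z,z)$. By (3.7) and conditional Jensen, each of
$$R(\tau_i^\ell,\tau_{i+1}^\ell)-s_i,\quad R(\bar\sigma_i^\ell,\bar\sigma_{i+1}^\ell)-s_i,\quad\|\bar\sigma_i^\ell\|^2-s_i,\quad R(\bar\sigma_0^1,\bar\sigma_0^2)-s_0 \tag{3.9}$$
has $L^2$ norm at most $\eta^{50}$.

Let $\mathsf C$ be the conditional covariance matrix of $\tau_i^\ell$. The overlap of two independent copies of $\tau_i^\ell$ has conditional variance at least $|\mathsf C|^2/N^2$. Therefore
$$\bar{\mathbb E}R(\tau_i^\ell-\bar\sigma_i^\ell,\sigma^3)^2\le\bar{\mathbb E}|\mathsf C|/N\le\eta^{50}.$$
By Chebyshev's inequality, with probability $1-O(\eta^6)$, all quantities in (3.9) are at most $\eta^{22}$ in absolute value, and all $|R(\tau_i^\ell-\bar\sigma_i^\ell,\sigma^3)|$ are at most $\eta^{11}$. On this event, $\|\bar\sigma_{i+1}^\ell-\bar\sigma_i^\ell\|$ and $\|\bar\sigma_0^1-\bar\sigma_0^2\|$ are at most $3\eta^{11}$.

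Consider the chain
$$\tau_L^1,\ \dots,\ \tau_0^1,\ \tau_0^2,\ \dots,\ \tau_L^2,$$
and recall that $R(\tau_0^1,\tau_0^2)=Q_{12}$. On the event above, any two neighbors have mutual overlap in $[Q_{12}-\eta,\,q_*+\eta^{10}]$. Their overlaps with $\sigma^3$ differ by at most $\eta^{10}$.

*Step 4: the ends of the chain.* Let $\tilde\sigma^\ell=\bar{\mathbb E}[\sigma^\ell\mid\mathcal G_L,\sigma^3]$, so that $R(\tilde\sigma^\ell,\sigma^3)=Q_{\ell3}$. By (3.8), convexity and the chain rule, the law of $\sigma^\ell$ given $(\mathcal G_L,\sigma^3)$ has mean relative entropy at most $C\eta^{140}N$ with respect to $G'$. By (2.3) and (3.6), two independent samples from this law lie in $\mathcal B_2$ with probability $O(\eta^{30})$. Hence
$$\bar{\mathbb E}\|\tilde\sigma^\ell-\bar\sigma_L^\ell\|^2=\bar{\mathbb E}\|\tilde\sigma^\ell\|^2-\bar{\mathbb E}\|\bar\sigma_L^\ell\|^2\le2\eta^{10}.$$
So, with probability $1-O(\eta^6)$, the overlaps of the two ends with $\sigma^3$ are within $\eta$ of $Q_{13}$ and $Q_{23}$ respectively.

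*Step 5: contradiction.* On these events, the overlap with $\sigma^3$ crosses the interval $[Q_{13}-5\eta,Q_{13}-3\eta]$ along the chain. One of the $2L+1$ steps covers a part of this interval of length at least $2\eta/(2L+1)\ge2\eta^{24}$. Write the two overlaps at this step as $q\pm v$. Then
$$Q_{13}-6\eta\le q\le Q_{13}-2\eta,\qquad\eta^{24}\le|v|\le\eta^{10}.$$
These two neighbors and $\sigma^3$ thus form a triple in $\mathcal B_3$. Such a triple therefore occurs with probability $1-O(\eta^6)$.

On the other hand, fix two neighbors. By conditional independence, convexity and (3.8), their joint law with $\sigma^3$ given $\mathcal F_J$ has mean relative entropy at most $C\eta^{140}N$ with respect to $G'^{\otimes3}$. By (2.3) and (3.6), this triple lies in $\mathcal B_3$ with probability $O(\eta^{30})$. The union over the $2L+1$ steps has probability $O(\eta^8)$, a contradiction. ∎

## 4. The Ghirlanda–Guerra identities with a rate

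From now on $N$ is large and
$$\gamma=N^{-1/60000},\qquad\eta=\gamma^8,\qquad a=\eta^{1650}/7,\qquad\delta=\gamma^{26500}.$$
Then Proposition 3.2 applies, $\sqrt\delta=o(a)$, and $N^{-1/2}\le\delta\gamma^4$. For $t\ge\gamma$, let
$$\varphi_t(x)=\min\{1,(|x|-t)_+/\gamma\}.$$

**Proposition 4.1.** *Let $\varphi=\varphi_t$ with $t\ge\gamma$. For every $n\ge1$ and every $\psi:\Sigma_N^n\to[-1,1]$,*
$$\Big|\mathbb E\langle\psi\,\varphi(R_{1,n+1})\rangle-\frac1n\mathbb E\langle\psi\rangle\int\varphi\,d\zeta-\frac1n\sum_{\ell=2}^n\mathbb E\langle\psi\,\varphi(R_{1\ell})\rangle\Big|\le C\gamma. \tag{4.1}$$

The first step is to approximate $\varphi(R(\sigma,\cdot))$ by a quadratic form of controlled norm. Write $[\tau]=\tau\tau^{\mathsf T}/N$, so that $[\sigma]\cdot[\tau]=R(\sigma,\tau)^2$.

**Lemma 4.2.** *There are $N\times N$ matrices $\mathsf A(\sigma)$, depending only on $H'$, with $|\mathsf A(\sigma)|\le1/\gamma$ and the following property. Put $\hat\varphi(\sigma,\tau)=\mathsf A(\sigma)\cdot[\tau]$, and let $\mathcal N$ be the set of pairs for which*
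$$|\hat\varphi(\sigma,\tau)-\varphi(R(\sigma,\tau))|+|\hat\varphi(\sigma,\sigma)-\varphi(1)|>C\gamma.$$
*Then $\mathbb EG'^{\otimes2}(\mathcal N)\le3e^{-aN}$.*

*Proof.* By Proposition 3.2 and (2.2), $\mathbb EG'^{\otimes3}(\mathcal U_\eta)\le e^{-5aN}$. Discard an event of probability at most $e^{-aN}$, and then a set of $\sigma$ of $G'$-mass at most $e^{-aN}$. By Markov's inequality, we may then assume that
$$G'^{\otimes3}(\mathcal U_\eta)\le e^{-4aN},\qquad G'^{\otimes2}\{(\tau,\tau'):(\sigma,\tau,\tau')\in\mathcal U_\eta\}\le e^{-3aN}. \tag{4.2}$$
In the discarded cases we set $\mathsf A(\sigma)=0$.

Let $\mathcal D$ be the set of signed measures $\nu$ on $\Sigma_N$ with $\sum_\tau|\nu(\tau)|\le1$ and $|\nu(\tau)|\le e^{aN}G'(\tau)$ for $\tau\ne\sigma$. We claim that every $\nu\in\mathcal D$ satisfies
$$\int\varphi(R(\sigma,\tau))\,d\nu\le\frac1\gamma\Big|\int[\tau]\,d\nu\Big|+C\gamma. \tag{4.3}$$

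Complete $|\nu|$ to a probability measure by adding mass at $\sigma$. Draw $p=\lceil\gamma^{-4}\rceil$ independent points from it. Mark each point with the sign of $\nu$, or with zero if it comes from the added mass. Let $\nu_p$ be the signed empirical measure. Replacing $\nu$ by $\nu_p$ changes each side of (4.3) by at most $\gamma^{-1}p^{-1/2}\le\gamma$ in $L^1$.

A triple with a repeated configuration is never in $\mathcal U_\eta$. So by (4.2), with probability $1-O(p^3e^{-aN})$, no triple among $\sigma$ and the sampled points is in $\mathcal U_\eta$. Every such triple then satisfies $|R_{23}|\ge|R_{12}|\wedge|R_{13}|-8\eta$.

For two of these points, let $\tilde R$ be the maximum, over all chains joining them, of the least $|R|$ along the chain. Set $\tilde R=1$ on the diagonal. Then $\tilde R>s$ is an equivalence relation for each $s<1$. Induction along a chain gives $|R|\le\tilde R\le|R|+8p\eta$, and $8p\eta\le C\gamma^4$.

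Let $\mathcal C_s$ be the class of $\sigma$ at level $s$. Keeping only this class in the sum over classes, we get
$$\iint\tilde R^2\,d\nu_p\,d\nu_p\ge\int_0^12s\,\nu_p(\mathcal C_s)^2ds,\qquad\int\varphi(\tilde R(\sigma,\cdot))\,d\nu_p=\int_0^1\varphi'(s)\nu_p(\mathcal C_s)\,ds.$$
Since $\int_0^1\varphi'(s)^2/(2s)\,ds\le\gamma^{-2}$, the Cauchy–Schwarz inequality yields
$$\int\varphi(R(\sigma,\cdot))\,d\nu_p\le\frac1\gamma\Big(\Big|\int[\tau]\,d\nu_p\Big|^2+C\gamma^4\Big)^{1/2}+C\gamma^3.$$
Taking expectations proves (4.3).

By (4.3) and the minimax theorem, there is a matrix $\mathsf A$ with $|\mathsf A|\le1/\gamma$ such that
$$\int\big(\varphi(R(\sigma,\tau))-\mathsf A\cdot[\tau]\big)\,d\nu\le C\gamma\quad\text{for all }\nu\in\mathcal D.$$
Let $\mathsf A(\sigma)$ be the one of least norm. Testing with $\pm\delta_\sigma$ controls the diagonal. The set of $\tau$ on which the integrand exceeds $C\gamma$ in absolute value has $G'$-mass less than $e^{-aN}$. Otherwise, $G'$ conditioned on this set and multiplied by the sign of the integrand would belong to $\mathcal D$ and violate the last display. ∎

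*Proof of Proposition 4.1.* Let $g''$ be the coupling matrix of $H''$, and put $N_\delta=\beta^2\delta N/2$. Then $\sqrt\delta H''(\sigma)=\sqrt{N_\delta}\,g''\cdot[\sigma]$. Define
$$Z(\sigma)=\sqrt{N_\delta}\,g''\cdot\mathsf A(\sigma),\qquad\bar\varphi=\varphi(1)-\int\varphi\,d\zeta.$$
We first show that
$$\mathbb E\big\langle|Z/N_\delta-\bar\varphi|\big\rangle\le C\gamma. \tag{4.4}$$

Take a finitely supported $\zeta'$ with $\int|\zeta'(t)-\zeta(t)|\,dt\le1/N$. Use its one-replica interpolation, with weights $e^{\sqrt{1-\delta}H'}$, $\pi_j=t_j$ and $m_{j+1}-m_j=\zeta'(\{t_j\})$. Modify it by taking
$$W_0=\sqrt\theta\,(\sqrt\delta H''+\lambda Z),\qquad\lambda=\pm\gamma^3.$$
We work conditionally on $H'$ and write $\mathbb E''$ for the conditional expectation. By (2.4),
$$\begin{aligned}\frac{d\mathbb F}{d\theta}+\delta N\Theta=N_\delta\,\bar{\mathbb E}''\Big[&\lambda\int\hat\varphi(\sigma,\sigma)\,d\mu_J\\&-\sum_j\zeta'(\{t_j\})\iint\Big(\lambda\hat\varphi+\frac{(R-t_j)^2}2\Big)d\mu_j\,d\mu_j+O(\gamma^4)\Big].\end{aligned}$$
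By (2.3), (2.5) and Lemma 4.2, the mean of $\mu_j^{\otimes2}(\mathcal N)$ over all the randomness is at most $C\delta/a\le\gamma^2$. So we may replace $\hat\varphi$ by $\varphi(R)$, at a mean cost $O(\gamma^4)$ inside the bracket. Next,
$$|\lambda|\,|\varphi(R)-\varphi(t_j)|-\frac{(R-t_j)^2}2\le\frac{\lambda^2}{2\gamma^2}\le\gamma^4.$$
Integrating in $\theta$ gives
$$\mathbb E''\log\sum_\sigma e^{H+\lambda Z}\le U+\lambda N_\delta\bar\varphi+\mathcal E,\qquad U=\mathbb F(0)-\delta N\Theta.$$
Here $U$ and $\mathcal E\ge0$ are functions of $H'$, and $\mathbb E\mathcal E\le CN_\delta\gamma^4$.

The unmodified interpolation (2.6) shows that $U-\mathbb E''\log\sum e^H\ge0$. By (2.7), (2.9) and (F2), this difference has mean at most $C\sqrt N$. Now set
$$\mathcal L_\lambda=\log\big\langle e^{\lambda(Z-N_\delta\bar\varphi)}\big\rangle.$$
Given $H'$, this is $C\sqrt N$-Lipschitz in $g''$. Therefore
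$$\mathbb E(\mathcal L_\lambda)_+\le C\sqrt N+CN_\delta\gamma^4\le CN_\delta\gamma^4.$$
By Jensen's inequality,
$$\gamma^3\big\langle|Z-N_\delta\bar\varphi|\big\rangle\le\log2+(\mathcal L_{\gamma^3})_++(\mathcal L_{-\gamma^3})_+.$$
This proves (4.4).

Since $\mathsf A$ does not depend on $g''$, Gaussian integration by parts gives
$$\mathbb E\langle\psi Z(\sigma^1)\rangle=N_\delta\,\mathbb E\Big\langle\psi\Big(\sum_{\ell\le n}\hat\varphi(\sigma^1,\sigma^\ell)-n\hat\varphi(\sigma^1,\sigma^{n+1})\Big)\Big\rangle.$$
By (2.2) and Lemma 4.2, $\mathbb EG^{\otimes2}(\mathcal N)\le\gamma^2$. So each $\hat\varphi$ may be replaced by $\varphi(R)$ with error $O(\gamma)$. Now (4.4) gives (4.1). ∎

## 5. Proof of Theorem 1.1

Let $L=\lceil\gamma^{-1/3}\rceil$, and let $t_j=jq_*/L$ for $0\le j<L$. We have $\mathbf 1_{[t,t+\gamma]}\le\varphi_{t-\gamma}-\varphi_{t+\gamma}$. So (F1) and the case $n=1$ of (4.1) give, for $j\ge1$,
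$$\mathbb P(t_j\le|R_{12}|\le t_j+\gamma)\le C\gamma,\qquad\mathbb P(|R_{12}|\ge q_*+\gamma)\le C\gamma. \tag{5.1}$$
It follows that (4.1) also holds for $\varphi(x)=\mathbf 1\{|x|\ge t_j\}$.

For $\ell\ne\ell'$, let $r_{\ell\ell'}$ be the largest $t_j$ not exceeding $|R_{\ell\ell'}|$, and set $r_{\ell\ell}=1$. Write $r^n$ for the resulting $n\times n$ array. Define $r_*^n$ from $R^*$ in the same way.

For $n\le N^\alpha$, let $E_n$ be the event that, among the first $n$ replicas, no pair has an overlap as in (5.1) and no triple lies in $\mathcal U_\eta$. Then
$$\mathbb P(E_n^c)\le Cn^2L\gamma. \tag{5.2}$$
On $E_n$, suppose that $R_{12},R_{13}\ge t_j>0$ after sign changes. Then both exceed $t_j+\gamma$. Since $8\eta\le\gamma$, we get $R_{23}>t_j$. Thus $r^n$ is ultrametric.

For the same reason, we can change the signs of the replicas so that all overlaps of absolute value at least $t_1$ become positive. To do so, align each replica with the first member of its class at level $t_1$. Call the resulting replicas $\hat\sigma^\ell$, and put $\hat\sigma^\ell=\sigma^\ell$ off $E_n$. The signs are functions of the overlaps, and on $E_n$,
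$$|R(\hat\sigma^\ell,\hat\sigma^{\ell'})-r_{\ell\ell'}|\le2/L. \tag{5.3}$$

The proof of the theorem rests on two lemmas. The first is a quantitative form of the reconstruction argument of Baffioni and Rosati [6].

**Lemma 5.1.** *For $n\le N^\alpha$, we have $d_{TV}(r^n,r_*^n)\le Cn^4L^2\gamma$.*

*Proof.* If $r^n$ is ultrametric, its classes at the levels $t_0,\dots,t_{L-1}$ form a rooted tree. An ultrametric extension $r^{n+1}$ is specified by a vertex of this tree, namely the deepest class that $n+1$ joins.

Let $F$ be a function of $r^{n+1}$ with values in $[0,1]$. Represent each class by its least element, and telescope along the path from the root. For ultrametric $r^{n+1}$, this gives
$$F(r^{n+1})=\psi_0(r^n)+\sum_{j\ge1}\sum_{\ell\le n}\psi_{j\ell}(r^n)\mathbf 1\{r_{\ell,n+1}\ge t_j\},\qquad|\psi_0|,|\psi_{j\ell}|\le1.$$
Set all coefficients to zero when $r^n$ is not ultrametric.

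Define $\tilde F(r^n)$ by replacing each indicator by $(|\mathcal C|-\zeta(t_j))/n$, where $\mathcal C$ is the class of $\ell$ at level $t_j$. These numbers are nonnegative, and the one at the root equals one. The number at a vertex is at least the sum of the numbers at its children. Hence $0\le\tilde F\le1$.

By (A.4), $\mathbb EF(r_*^{n+1})=\mathbb E\tilde F(r_*^n)$. By (4.1) and (5.2),
$$|\mathbb EF(r^{n+1})-\mathbb E\tilde F(r^n)|\le CnL\gamma+CnL\,\mathbb P(E_{n+1}^c)\le Cn^3L^2\gamma.$$
So the total variation distance grows by at most $Cn^3L^2\gamma$ at each step. ∎

An ultrametric array $r$ defines a tree in which $\ell$ and $\ell'$ separate at time $r_{\ell\ell'}$. Let $p_r$ be the law of $S\in\{\pm1\}^n$ for this tree, with unit amplitudes. The process $\tanh X_t$ is a martingale on $[q_*,1]$. Hence, given $(R^*_{\ell\ell'})_{\ell,\ell'\le n}$, the vectors $S_i=(S_i^\ell)_{\ell\le n}$ of Section 1.1 are independent with law $p_{R^*}$.

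**Lemma 5.2.** *We have $d_{TV}(p_{R^*},p_{r^n_*})\le Cn^{3/2}L^{-1/2}$.*

*Proof.* Take $n$ independent Brownian motions. In each of the two trees, drive a block by the motion indexed by its least element. For a given $\ell$, the two blocks containing $\ell$ differ on a set of times of measure at most $n/L$. By Doob's and Gronwall's inequalities, the two values of $X_1^\ell$ differ by at most $C\sqrt{n/L}$ in $L^1$. Couple the spins optimally and sum over $\ell$. ∎

*Proof of Theorem 1.1.* Let $n=k=\lfloor N^\alpha\rfloor$, and let $\hat p=N^{-1}\sum_i\delta_{\hat\sigma_i}$. We compare $\hat p$ with $p_{r^n}$ by tilting the constrained free energy at each site. This device is also used in [1, Section 3].

Fix an ultrametric array $r$, an overlap matrix $Q$ whose entries are within $2/L$ of those of $r$, and a function $\phi:\{\pm1\}^n\to[0,1]$. Let $x=2\beta n/L$. Apply Proposition 2.1 to the tree of $r$, with unit amplitudes and
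$$f=\pm4x(\phi-p_r(\phi))-4x^2.$$
By Hoeffding's lemma, $\log\mathbb Ee^f\le-2x^2$. So each of the two sets
$$\Big\{R=Q,\ \pm\Big(\frac1N\sum_i\phi(\sigma_i)-p_r(\phi)\Big)\ge x\Big\}$$
is empty or has cost at least $x^2$. By (2.1), each has probability at most $2e^{-cN/L^4}$.

Now let $\mathcal S$ be any set of values of $(r^n,\hat\sigma_1,\dots,\hat\sigma_k)$, with sections $\mathcal S_r$. For each ultrametric $r$, consider the functions
$$\phi(s)=p_r^{\otimes(k-i)}\big\{y:(s_1,\dots,s_{i-1},s,y)\in\mathcal S_r\big\},$$
where $i\le k$ and $s_1,\dots,s_{i-1}\in\{\pm1\}^n$. There are at most $k2^{nk}$ of them. Take a union bound over these functions, over the at most $(N+1)^{n^2}$ overlap matrices, each of which determines $r$, and over the $2^n$ sign choices.

By (5.3), outside an event of probability at most $e^{-\sqrt N}$, on $E_n$ we have $|\hat p(\phi)-p_{r^n}(\phi)|\le x$ for all the functions associated with $r^n$. Replacing the factors one at a time then gives
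$$|\hat p^{\otimes k}(\mathcal S_{r^n})-p_{r^n}^{\otimes k}(\mathcal S_{r^n})|\le kx.$$
The sites are exchangeable, and the overlaps are invariant under permutations of the sites. Comparing sampling with and without replacement, we get
$$\mathbb P\big((r^n,\hat\sigma_1,\dots,\hat\sigma_k)\in\mathcal S\big)=\mathbb E\,\hat p^{\otimes k}(\mathcal S_{r^n})+O(k^2/N).$$
Combine these estimates with (5.2) and Lemmas 5.1 and 5.2. Since $\mathcal S$ was arbitrary,
$$d_{TV}\big((r^n,\hat\sigma_1,\dots,\hat\sigma_k),(r_*^n,S_1,\dots,S_k)\big)\le C\big(n^4\gamma^{1/3}+kn^{3/2}\gamma^{1/6}\big)\le N^{-\alpha}.$$

Take an optimal coupling of these two vectors, and extend it to the underlying variables. Let $(\varepsilon_\ell)$ be independent of everything. Since $G$ is symmetric, $(\varepsilon_\ell\hat\sigma^\ell)_{\ell\le n}$ has the same joint law with the disorder as $(\sigma^\ell)_{\ell\le n}$. We use these as the replicas. When the coupling succeeds, the spins agree as claimed. If $E_n$ also holds, then (5.3) shows that the overlaps agree within $3/L\le N^{-\alpha}$. The middle bound in the last display remains below $N^{-\alpha}$ after adding (5.2). ∎

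## 6. Quenched spin statistics

*Proof of Corollary 1.2.* Let $n=\lfloor N^\alpha\rfloor$. On the event in Theorem 1.1, the signs $\varepsilon_\ell$ cancel for even $|A|$, so
$$\frac1n\sum_{\ell\le n}\prod_{i\in A}\sigma_i^\ell=\frac1n\sum_{\ell\le n}\prod_{i\in A}S_i^\ell.$$
Given the disorder, the terms on the left are independent with mean $\langle\prod_{i\in A}\sigma_i\rangle$. Given $\mu$ and $(X^i)$, those on the right are independent with mean $\int\prod_{i\in A}\tanh X^i_{q_*}\,d\mu$. By Hoeffding's inequality, each side differs from its conditional mean by more than $N^{-\alpha/4}/2$ with probability at most $2e^{-cN^{\alpha/2}}$. There are at most $2^{N^{\alpha/4}}$ sets $A$, and a union bound finishes the proof. ∎

## Appendix

### A.1. Properties of the local field process

We use the following standard facts [3, 4, 11]. For any measure, $u$ is even in $x$, with $|u_x|\le1$ and $0<u_{xx}\le1$. Its spatial derivatives of each positive order are continuous and bounded, uniformly in the measure. They converge uniformly when the measure converges weakly. In the supremum norm, $u$ and $u_x$ are Lipschitz functions of $\zeta(\cdot)\in L^1[0,1]$.

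Along (1.1),
$$du_x=\beta u_{xx}\,dB,\qquad du_{xx}=-\beta^2\zeta u_{xx}^2\,dt+\beta u_{xxx}\,dB. \tag{A.1}$$
Thus $\Gamma(t)=\mathbb Eu_x(t,X_t)^2$ satisfies
$$\Gamma'=\beta^2\mathbb Eu_{xx}^2,\qquad\Gamma''=\beta^4\mathbb E[u_{xxx}^2-2\zeta u_{xx}^3]\quad\text{a.e.} \tag{A.2}$$
For the Parisi measure, $\Gamma(t)=t$ on the support [3, Theorem 5]. By (F1), this holds on all of $[0,q_*]$. For $t\ge q_*$ we have $u_x(t,\cdot)=\tanh$.

By Girsanov's theorem, the law of $X$ on $[t,t']$, started at $x$, has density
$$\exp\Big(\zeta(t')u(t',X_{t'})-\zeta(t)u(t,x)-\int_{(t,t']}u(s,X_s)\,\zeta(ds)\Big) \tag{A.3}$$
with respect to Brownian motion of variance $\beta^2$. This density is bounded below on paths that stay in a fixed bounded interval.

Part (ii) of the next lemma also appears in [2]. The factorization of the density used in part (iii) appears in [12].

**Lemma A.1.**

(i) *For $t\le q_*$ we have $\beta^2\mathbb Eu_{xx}(t,X_t)^2=1$. For all $t$,*
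$$\Big|\mathbb Eu_{xx}(t,X_t)-\int_t^1\zeta(s)\,ds\Big|\le C(t-q_*)_+.$$

(ii) *We have $\zeta(t)\ge ct$.*

(iii) *For $t\ge q_*$ we have $t-\Gamma(t)\ge c(t-q_*)^2$.*

(iv) *If $\zeta'$ is supported on $[0,q_*]$ and $d=\int|\zeta'(t)-\zeta(t)|\,dt$, then $\mathcal P(\zeta')\le\mathcal P(\zeta)+Cd^2$.*

*Proof.* (i) The first claim is $\Gamma'=1$. At $q_*$ we have $\mathbb Eu_{xx}=1-\Gamma(q_*)=1-q_*$. Integrating (A.1) gives $\mathbb Eu_{xx}=\int_t^1\zeta$ for $t\le q_*$. Both sides are Lipschitz in $t$, which gives the rest.

(ii) The function $y=-u_{xxx}$ vanishes at $x=0$, and $y(1,x)>0$ for $x>0$. It solves
$$y_t+\tfrac{\beta^2}2y_{xx}+\beta^2\zeta u_xy_x+3\beta^2\zeta u_{xx}y=0.$$
Apply the Feynman–Kac formula on the half-line, and then (A.3). For $t\le q_*$ and $0\le x\le1$,
$$y(t,x)\ge c\,\mathbb P_{t,x}\big(X\text{ stays in }(0,3),\ X_1\in[1,2]\big)\ge cx.$$
Using (A.3) again,
$$\mathbb Eu_{xxx}(t,X_t)^2\ge c\,\mathbb E[X_t^2;|X_t|\le1]\ge ct.$$
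Since $\Gamma''=0$ on $(0,q_*)$, (A.2) gives $\zeta(t)\ge ct$ almost everywhere there. Monotonicity extends this to all $t$.

(iii) For $t>q_*$, (A.2) reads
$$\Gamma''=\beta^4\,\mathbb E\big[\operatorname{sech}^4X_t\,(6\tanh^2X_t-2)\big].$$
By (A.3), the convexity of $u$ and Prékopa's theorem, the density of $X_t$ is $\cosh x$ times an even log-concave function. That function decreases in $|x|$. By Chebyshev's association inequality,
$$\frac{\mathbb E[\operatorname{sech}^4X_t\tanh^2X_t]}{\mathbb E\operatorname{sech}^4X_t}\le\frac{\int\operatorname{sech}^3x\tanh^2x\,dx}{\int\operatorname{sech}^3x\,dx}=\frac14.$$
Hence $\Gamma''\le-c$. The claim follows from $\Gamma(q_*)=q_*$ and $\Gamma'(q_*)=1$.

(iv) Let $\tilde u$ be the solution for $\zeta'$. Subtracting the two equations and applying Itô's formula gives
$$\mathcal P(\zeta')-\mathcal P(\zeta)=\frac{\beta^2}2\int_0^{q_*}(\zeta'(t)-\zeta(t))\big(\mathbb Eu_x(t,\tilde X_t)^2-t\big)\,dt,$$
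where $\tilde X$ solves (1.1) with the drift replaced by $\beta^2\zeta'(t)(u_x+\tilde u_x)/2$. By Gronwall's inequality, $|\tilde X-X|\le Cd$. Since $\Gamma(t)=t$ on $[0,q_*]$, the last factor in the integrand is $O(d)$. ∎

### A.2. The Ruelle cascade

We recall the following from [15, Chapter 2]. There is a random probability measure $\mu$ on the sphere of radius $\sqrt{q_*}$ in a separable Hilbert space with these properties. The overlap $R^*_{12}$ has law $\zeta$. For bounded measurable $\varphi$, and bounded measurable $\psi$ depending on the overlaps of the first $n$ samples,
$$\mathbb E[\psi\,\varphi(R^*_{1,n+1})]=\frac1n\mathbb E\psi\int\varphi\,d\zeta+\frac1n\sum_{\ell=2}^n\mathbb E[\psi\,\varphi(R^*_{1\ell})]. \tag{A.4}$$
These identities determine the law of $R^*$. They also imply that $R^*_{23}\ge R^*_{12}\wedge R^*_{13}$ almost surely [13].

## References

[1] P. M. Aronow and P. Lopatto, *Overlap structure of mixed even $p$-spin models*, arXiv:2609.17442 (2026).

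[2] P. M. Aronow and P. Lopatto, *Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model*, arXiv:2609.09103 (2026).

[3] A. Auffinger and W.-K. Chen, *On properties of Parisi measures*, Probab. Theory Related Fields 161 (2015).

[4] A. Auffinger and W.-K. Chen, *The Parisi formula has a unique minimizer*, Comm. Math. Phys. 335 (2015).

[5] A. Auffinger and A. Jagannath, *On spin distributions for generic $p$-spin models*, J. Stat. Phys. 174 (2019).

[6] F. Baffioni and F. Rosati, *Some exact results on the ultrametric overlap distribution in mean field spin glass models (I)*, Eur. Phys. J. B 17 (2000).

[7] S. Franz, G. Parisi and M. A. Virasoro, *Free-energy cost for ultrametricity violations in spin glasses*, Europhys. Lett. 22 (1993).

[8] S. Ghirlanda and F. Guerra, *General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity*, J. Phys. A 31 (1998).

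[9] F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Comm. Math. Phys. 233 (2003).

[10] A. Jagannath, *Approximate ultrametricity for random measures and applications to spin glasses*, Comm. Pure Appl. Math. 70 (2017).

[11] A. Jagannath and I. Tobasco, *A dynamic programming approach to the Parisi functional*, Proc. Amer. Math. Soc. 144 (2016).

[12] P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756 (version of October 2026).

[13] D. Panchenko, *The Parisi ultrametricity conjecture*, Ann. of Math. 177 (2013).

[14] D. Panchenko, *Spin glass models from the point of view of spin distributions*, Ann. Probab. 41 (2013).

[15] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[16] M. Talagrand, *The Parisi formula*, Ann. of Math. 163 (2006).

[17] M. Talagrand, *Mean Field Models for Spin Glasses, Volume II*, Springer, 2011.
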